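# How Much Damping Does Two-Sided MuonEq Need? A Threshold That Is Sharp up to Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The RC variant of MuonEq divides the momentum matrix by its row and column norms, damped by a constant $\varepsilon$, and then orthogonalizes it. For $m\times n$ gradients with $m\ge n$ and entries bounded by $G_\infty$, its known guarantee requires $\varepsilon\ge\frac45G_\infty^2m$, while experiments use $\varepsilon=10^{-8}$. We determine how far this requirement can be lowered. For $n\ge3$ and $K\ge5$ steps of the quintic Taylor Newton–Schulz iteration, including the exact polar factor $K=\infty$, the worst-case threshold is

$$
\varepsilon\asymp G_\infty^2\,n\,\min\Bigl\{(m/n)^{1/5},\ n^{3/10},\ (15/8)^{3K/10}\Bigr\}
$$

up to absolute constants. Below it, there is a smooth convex objective on which RC, with exact gradients and no weight decay, moves uphill at every step. Above it, RC has the $\widetilde{\mathcal O}(T^{-1/4})$ stationarity rate under the standard smoothness and noise assumptions, also with Nesterov momentum and small diminishing weight decay. An explicit $3\times3$ example shows failure at $\varepsilon=10^{-8}$ with the five tuned steps used in Muon.

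## 1 Introduction

Muon [2] updates a weight matrix along an approximate polar factor of its momentum. Chang et al. [1] proposed MuonEq, which first normalizes the rows (R), the columns (C), or both (RC). In their measurements, RC improves the spectrum seen by the Newton–Schulz iteration the most.

The theory of these variants is uneven. *(i) One-sided equilibration* is comparatively well understood. The R variant converges without damping [1, Theorem 3.5], and Zhang and Lin [3] give a dimension-dependent lower bound for it. *(ii) Two-sided equilibration* is covered by [1, Proposition 3.4] only when

$$\varepsilon\ge\tfrac45G_\infty^2\max\{m,n\},$$

with exact polar factors and without Nesterov momentum or weight decay. Such damping makes both scalings nearly constant. Chang et al. leave the case of small $\varepsilon$ and finitely many Newton–Schulz steps open.

> *How much damping is necessary for two-sided equilibration followed by orthogonalization to converge?*

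The answer is governed by the inner product between the momentum and the update. With one scaling, this inner product is a sum of nonnegative terms. With two scalings it can be negative. Deciding when this happens is delicate because the scalings are computed from the matrix itself: entries that unbalance the rows also contribute positively to the inner product. The exponent $3/10$ comes from this coupling.

We prove three things.

*(i)* We give **upper bounds** on the required damping. One of them is independent of the longer dimension. They yield convergence of RC with finite-step orthogonalization (Theorem 3.3 and Corollary 3.6).

*(ii)* We construct **ascent instances** that match these bounds simultaneously in $m$, $n$ and $K\ge5$ (Theorems 3.1 and 3.4). No learning-rate schedule repairs them (Theorem 3.5).

*(iii)* We give a **$3\times3$ instance** for the damping and Newton–Schulz coefficients used in practice (Proposition 4.1). Thus the guarantee of [1] cannot be extended to that regime under its remaining assumptions.

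## 2 Method

**Notation and setup.** RC commutes with transposition, so we take $m\ge n$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|_\infty$ for the largest absolute entry. The Euclidean norm of a vector is $|\cdot|$, and $M_j$ in the matrix estimates is the $j$th column of $M$. For $\varepsilon>0$, let

$$
D_r=\operatorname{diag}\Bigl(\varepsilon+\sum_jM_{ij}^2\Bigr),\qquad
D_c=\operatorname{diag}\Bigl(\varepsilon+\sum_iM_{ij}^2\Bigr),\qquad
S_\varepsilon(M)=D_r^{-1/2}MD_c^{-1/2}.
$$

**Orthogonalization and its gain.** For a compact SVD $Z=\sum_i\sigma_iu_iv_i^\top$ and a continuous function $g:(0,1]\to(0,\infty)$, define

$$
\operatorname{Orth}_g(Z)=\sum_i g\bigl(\sigma_i/\|Z\|_F\bigr)u_iv_i^\top,\qquad \operatorname{Orth}_g(0)=0.
$$

The polar factor corresponds to $g_\infty\equiv1$. Applying $K$ quintic Taylor Newton–Schulz steps [1, 4] to $Z/\|Z\|_F$ corresponds to

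$$g_K=\phi^{\circ K},\qquad \phi(s)=(15s-10s^3+3s^5)/8.$$

**Assumption 2.1.** There are a gain $\Lambda\in[1,\infty]$ and a constant $b\ge1$ such that

$$b^{-1}\min\{1,\Lambda s\}\le g(s)\le b\min\{1,\Lambda s\}\qquad(0<s\le1).$$

The polar factor has $(\Lambda,b)=(\infty,1)$. The function $g_K$ is nondecreasing and has $(\Lambda,b)=((15/8)^K,2)$, by Lemma B.1.

**The RC iteration.** Fix $a>0$ and $M_0=0$. Given stochastic gradients $G_t$, the method of [1] is

$$
M_t=\beta_tM_{t-1}+(1-\beta_t)G_t,\qquad
X_{t+1}=(1-\lambda_t\eta_t)X_t-a\eta_t\operatorname{Orth}_g\bigl(S_\varepsilon(\widetilde M_t)\bigr).
\tag{1}
$$

Here $\widetilde M_t=M_t$, or $\widetilde M_t=\beta_{t+1}M_t+(1-\beta_{t+1})G_t$ with Nesterov momentum.

**Alignment and the threshold.** Define

$$\mathcal A_\varepsilon(M)=\bigl\langle M,\operatorname{Orth}_g(S_\varepsilon(M))\bigr\rangle,$$

$$
\varepsilon_\star(m,n,g)=\sup\bigl\{\varepsilon>0:\ \mathcal A_\varepsilon(M)<0\text{ for some }M\in\mathbb R^{m\times n},\ \|M\|_\infty\le1\bigr\},
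$$

with $\sup\emptyset=0$. For $c>0$,

$$\mathcal A_{c^2\varepsilon}(cM)=c\,\mathcal A_\varepsilon(M).\tag{2}$$

The threshold for entries bounded by $G_\infty$ is therefore $G_\infty^2\varepsilon_\star$. Throughout, we write

$$\omega=\min\bigl\{(m/n)^{1/5},\ n^{3/10},\ \Lambda^{3/10}\bigr\}\ge1.$$

## 3 Analysis

Section 3.1 states the threshold. Sections 3.2 and 3.3 give its upper and lower bounds, and Section 3.4 transfers them to iteration (1).

### 3.1 How the threshold depends on shape and Newton–Schulz depth

**Theorem 3.1.** There is an absolute constant $c_0>0$ such that, for all $m\ge n\ge3$ and $K\in\{5,6,\dots,\infty\}$, with $\Lambda=(15/8)^K$,

$$c_0\,n\omega\le\varepsilon_\star(m,n,g_K)\le28\,n\omega.$$

In particular, for the exact polar factor,

$$\varepsilon_\star\asymp\min\bigl\{m^{1/5}n^{4/5},\ n^{13/10}\bigr\}.$$

The proof is completed in Appendix D.

**Remark 3.1.** The condition $\varepsilon\gtrsim G_\infty^2m$ of [1] has the right order exactly when $m/n$ is bounded. For polar factors, the order of the threshold stops growing at $m\asymp n^{5/2}$. For five Taylor steps, $\varepsilon_\star\le72n$ for every $m$. On large, very tall matrices, more accurate orthogonalization requires more damping.

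### 3.2 Why damping of order $n\omega$ preserves descent

The first estimate uses only the spread of the two scalings.

**Proposition 3.2.** Let Assumption 2.1 hold. Put $\bar b=1$ if $g$ is nondecreasing, and $\bar b=b^2$ otherwise. Suppose $D_r\preceq\rho_r^2\varepsilon I$ and $D_c\preceq\rho_c^2\varepsilon I$ with $\rho_r,\rho_c\ge1$, and set

$$\gamma=\frac{(\rho_r-1)(\rho_c-1)}{4\sqrt{\rho_r\rho_c}}.$$

If $\bar b\gamma<1$, then

$$\mathcal A_\varepsilon(M)\ge\frac{1-\bar b\gamma}{b\rho_r\sqrt{\rho_c}}\,\|M\|_F.$$

When $\|M\|_\infty\le G_\infty$, we take $\rho_r=\sqrt{1+nG_\infty^2/\varepsilon}$ and $\rho_c=\sqrt{1+mG_\infty^2/\varepsilon}$. The proposition then gives nothing as $m\to\infty$ with $n$ and $\varepsilon$ fixed. The next theorem handles that limit by using the dependence of the scalings on $M$.

**Theorem 3.3.** Let Assumption 2.1 hold and let $\varepsilon\ge7b^2G_\infty^2n\omega$. Every $M$ with $\|M\|_\infty\le G_\infty$ satisfies

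$$\mathcal A_\varepsilon(M)\ge\frac{\|M\|_F}{5b\sqrt{\min\{n,\rho_c\}}}.$$

Both results are proved in Appendix C.

**Remark 3.2.** For square matrices and nondecreasing $g$, Proposition 3.2 applies once $\varepsilon\ge G_\infty^2n/32$, because then $\rho_r=\rho_c\le\sqrt{33}<3+2\sqrt2$. For polar factors under the damping condition of [1], it gives an alignment coefficient above $1/2$. The coefficient guaranteed there is $1/144$.

### 3.3 A matching family of ascent instances

**Theorem 3.4.** Let Assumption 2.1 hold and put $q=\lceil256b^4\rceil$. If $\omega\ge256q^2$, then

$$\varepsilon_\star(m,n,g)\ge\frac{n\omega}{272q^2}.$$

The construction is in Appendix D.

**Remark 3.3.** A single family establishes all three terms of $\omega$. It has about $d^{25}$ rows and $d^{10}$ columns, uses damping $d^{13}$, and needs gain $d^{10}$. At these values all three terms have order $d^3$. The matrix contains many pairs of nearly parallel columns, one large and one small. Row scaling rotates each pair slightly, and orthogonalization amplifies a component that now points against the large column.

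### 3.4 Divergence and convergence of the RC variant

**Theorem 3.5.** Let $0<\varepsilon<G_\infty^2\varepsilon_\star(m,n,g)$ and $L>0$. There are a matrix $M_\star\ne0$ and a convex $L$-smooth function $f$, which attains its minimum and has $\|\nabla f\|_\infty\le G_\infty$, with the following properties. Run (1) with exact gradients, either form of momentum, and any sequences $\eta_t>0$ and $0\le\lambda_t<1/\eta_t$.

*(i)* Let $\beta_1=0$, as in the analysis of [1], and let the later $\beta_t\in[0,1)$ be arbitrary. If $\langle M_\star,X_1\rangle\ge0$, then $\nabla f(X_t)=M_\star$ for every $t$. If also $\lambda_t\equiv0$, then

$$f(X_{T+1})=f(X_1)+a\,|\mathcal A_\varepsilon(M_\star)|\sum_{t=1}^T\eta_t,\qquad \mathcal A_\varepsilon(M_\star)<0.$$

*(ii)* Let $\beta_t\equiv\beta\in[0,1)$. If $\langle M_\star,X_1\rangle$ is sufficiently large, then $\nabla f(X_t)=M_\star$ for every $t$.

For the converse we keep the assumptions of [1, Proposition 3.4].

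**Assumption 3.1.** The function $f$ is $L$-smooth in the Frobenius norm and $f\ge f^\star$. Given the past, $G_t$ has mean $\nabla f(X_t)$ and variance at most $\sigma^2$. Almost surely, $\|G_t\|_\infty\le G_\infty$.

**Corollary 3.6.** Let Assumptions 2.1 and 3.1 hold. Suppose Theorem 3.3 or Proposition 3.2 gives $\mathcal A_\varepsilon(M)\ge\chi\|M\|_F$ for all $\|M\|_\infty\le G_\infty$. Choose

$$
\eta_t=t^{-3/4},\quad\beta_t=1-t^{-1/2},\quad0\le\vartheta<a\chi,\quad
0\le\lambda_t\le\frac{\vartheta\,t^{-1/4}}{\|X_1\|_F+4ab\sqrt n}.
$$

Set $D=ab\sqrt n+\vartheta$ and $V=3L^2D^2+\sigma^2$. With either form of momentum and for every $T\ge1$,

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|_F\le
\frac{f(X_1)-f^\star+6D\sqrt V(1+\ln T)+\frac32LD^2}{(a\chi-\vartheta)\,T^{1/4}}.
$$

Appendix E proves both statements.

## 4 An Example at the Practical Parameters

Let $g_{\rm Muon}$ be the fivefold composition of the tuned polynomial $3.4445s-4.7750s^3+2.0315s^5$ of [2].

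**Proposition 4.1.** Let $g=g_K$ with $5\le K\le\infty$, or $g=g_{\rm Muon}$. Put

$$
M=\begin{pmatrix}1&u&u\\u&w&w\\u&w&w\end{pmatrix},\qquad
u=10^{-3/2},\quad w=\frac{13}{18000},\quad
\varepsilon_0=\frac{0.102-1800w^2}{899}>1.12\cdot10^{-4}.
$$

Then $\mathcal A_{\varepsilon_0}(M)<0$. Consequently, $\varepsilon_\star(m,n,g)>10^{-4}\lfloor n/3\rfloor$ for all $m\ge n\ge3$.

The calculation is in Appendix F.

▶ **The deployed damping.** At $\varepsilon=10^{-8}$, Theorem 3.5 applies in every shape with $n\ge3$ whenever $G_\infty\ge10^{-2}/\sqrt{\lfloor n/3\rfloor}$.

▶ **Tuned coefficients.** The quadratic $3.4445-4.7750z+2.0315z^2$ has no real root. Hence $g_{\rm Muon}(s)/s$ is a positive polynomial, and Assumption 2.1 holds with $\Lambda=1$ and an absolute constant $b$. Theorem 3.3 and Proposition 4.1 give $\varepsilon_\star(m,n,g_{\rm Muon})\asymp n$ for all $m\ge n\ge3$.

▶ **Frobenius-bounded gradients.** Suppose the constraint is $\|M\|_F\le G$, as under norm clipping. For $g_K$ with $K\ge5$ and $m\ge n\ge3$, the alignment threshold then lies between $10^{-4}G^2$ and $G^2/32$. The lower bound holds because the example has $\|M\|_F^2<1.005$. The upper bound is Proposition 3.2 with $\rho_r=\rho_c=\sqrt{33}$.

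## 5 Conclusion

In two-sided MuonEq, the damping constant determines whether the update is always a descent direction. For entrywise bounded gradients and at least five Taylor steps, damping of order $G_\infty^2n\omega$ is necessary and sufficient for a worst-case convergence guarantee. The condition of [1] can thus be improved only by a constant on square matrices, and by an unbounded factor on very rectangular ones.

# Appendix

## A Related Work

**Equilibration in Muon.** The closest result is [1, Proposition 3.4]. We know of no earlier necessary condition on the damping of RC. The lower bound of [3, Corollary B.3] concerns the R variant, whose alignment can be small but remains positive. MALT [5] also uses two diagonal scalings. It applies them again after orthogonalization, which keeps the alignment nonnegative.

**Nonconvergence of Muon-type methods.** Smirnova and Kravatskiy [6] find negative alignment for sign-compressed Muon and deduce ascent on a linear objective. Theorem 3.5 uses the same reduction, with an objective that is bounded below. Other known failures come from nonsmoothness [7] or constant step sizes [8]. The stabilizer studied in [8] is added to the Frobenius normalization and differs from the row and column damping studied here.

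**Tools.** Proposition 3.2 adapts the operator-angle argument for positivity of Jordan products [9, 10] to approximate polar factors. Given the alignment bounds, the proof of Corollary 3.6 is the normalized-momentum argument of [11], with the schedules and weight-decay estimate of [1]. The main new arguments are the $m$-independent estimate in Appendix C.2 and the construction in Appendix D.

## B Lemmas for Theorems 3.1 and 3.3

**Lemma B.1.** For finite $K$, the function $g_K$ is nondecreasing and satisfies Assumption 2.1 with $\Lambda=(15/8)^K$ and $b=2$.

*Proof.* We have $\phi(0)=0$, $\phi(1)=1$ and $\phi'(s)=\frac{15}8(1-s^2)^2$. This gives monotonicity and $g_K(s)\le\min\{1,\Lambda s\}$.

The increasing maps $\psi_\alpha(s)=\alpha s/(1+(\alpha-1)s)$ satisfy $\psi_\alpha\circ\psi_{\alpha'}=\psi_{\alpha\alpha'}$. On $[0,1]$,

$$\phi(s)-\psi_{15/8}(s)=\frac{s^2(1-s)(105+25s-45s^2-21s^3)}{8(8+7s)}\ge0.$$

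Hence $g_K(s)\ge\psi_\Lambda(s)\ge\frac12\min\{1,\Lambda s\}$. ∎

**Lemma B.2.** Suppose an $m_0\times n_0$ matrix has $\|M\|_\infty\le1$ and $\mathcal A_{\varepsilon_0}(M)<0$. If $\ell\ge1$ is an integer with $\ell m_0\le m$ and $\ell n_0\le n$, then $\varepsilon_\star(m,n,g)\ge\ell\varepsilon_0$.

*Proof.* Let $J_\ell$ be the $\ell\times\ell$ all-ones matrix. Then $S_{\ell\varepsilon_0}(M\otimes J_\ell)=S_{\varepsilon_0}(M)\otimes(J_\ell/\ell)$. Since $J_\ell/\ell$ is a rank-one orthogonal projection, $\mathcal A_{\ell\varepsilon_0}(M\otimes J_\ell)=\ell\mathcal A_{\varepsilon_0}(M)$. Appending zero rows and columns leaves the alignment unchanged. ∎

For the rest of this appendix and Appendix C, fix $M\ne0$ and define

$$
R=(D_r/\varepsilon)^{1/2}\succeq I,\quad C=D_c^{1/2}=\operatorname{diag}(c_j),\quad
N=R^{-1}MC^{-1},\quad F=\|N\|_F,\quad\tau=F/\Lambda.
$$

Let $N=\sum_i\sigma_iu_iv_i^\top$ be a compact SVD, write $g_i=g(\sigma_i/F)$, and put

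$$Q=\sum_i\frac{g_i}{\sigma_i}u_iu_i^\top,\qquad W=(NN^\top)^{1/2},\qquad O=QN.$$

As $N$ is a positive multiple of $S_\varepsilon(M)$, we have $O=\operatorname{Orth}_g(S_\varepsilon(M))$ and $\|O\|_2\le b$. Finally, set

$$\Phi=\langle NC,O\rangle=\sum_jc_jN_j^\top QN_j>0,\qquad\Gamma=\sum_jc_j|O_j|^2.$$

**Lemma B.3.** Under Assumption 2.1, and with $\rho_r,\rho_c$ as in Proposition 3.2,

$$
\sum_jc_j|N_j|^2\le bF\Phi,\qquad\sqrt\varepsilon\,F\le b\Phi,\qquad
\tau\Gamma\le b\Phi,\qquad Q^\dagger\preceq b(W+\tau I),\tag{3}
$$

$$\|M\|_F\le b\rho_r\sqrt{\rho_c}\,\Phi.\tag{4}$$

*Proof.* Assumption 2.1 says that

$$\frac1{b\max\{\sigma_i,\tau\}}\le\frac{g_i}{\sigma_i}\le\frac b{\max\{\sigma_i,\tau\}}.$$

This gives the bound on $Q^\dagger$. It also gives $\tau Q^2\preceq bQ$, so $\tau\Gamma\le b\Phi$. Since $\max\{\sigma_i,\tau\}\le F$, we have $Q\succeq I/(bF)$ on the range of $N$, which proves the first inequality. The second follows from it and $c_j\ge\sqrt\varepsilon$. Finally,

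$$\|M\|_F^2=\sum_jc_j^2|RN_j|^2\le\rho_r^2\rho_c\sqrt\varepsilon\cdot bF\Phi\le b^2\rho_r^2\rho_c\Phi^2.\qquad∎$$

**Lemma B.4.** Suppose also that $\|M\|_\infty\le1$ and $\varepsilon\ge n$, and put $\nu=\min\{n,\Lambda\}$. Then $F^2\le n$ and

$$
c_j\le\sqrt\varepsilon+2c_j|N_j|^2,\qquad
\Gamma\le\frac{3b^3\nu\Phi}F,\qquad
\sum_j|M_j|\le b\sqrt{6n}\,\Phi.\tag{5}
$$

*Proof.* Here $I\preceq R\preceq\sqrt2I$, so $c_j|N_j|\le|M_j|\le\sqrt2c_j|N_j|$. Since $|M_j|\le c_j$, we get $|N_j|\le1$ and $F^2\le n$. The identity $c_j=(\varepsilon+|M_j|^2)/c_j$ gives the first inequality of (5). Summing it and using (3),

$$\sum_jc_j\le n\sqrt\varepsilon+2bF\Phi\le3bn\Phi/F.$$

Thus $\Gamma\le b^2\sum_jc_j\le3b^3n\Phi/F$. For finite $\Lambda$, (3) also gives $\Gamma\le b\Lambda\Phi/F$. This proves the second inequality. By Cauchy–Schwarz,

$$\sum_j|M_j|\le\sqrt2\Bigl(\sum_jc_j\Bigr)^{1/2}\Bigl(\sum_jc_j|N_j|^2\Bigr)^{1/2}\le b\sqrt{6n}\,\Phi.\qquad∎$$

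## C Proofs of Proposition 3.2 and Theorem 3.3

### C.1 Proposition 3.2

Let a symmetric matrix $Z$ have spectrum in $[\alpha,\rho\alpha]$ with $\alpha>0$. Let $u$ be a unit vector and $\mu=u^\top Zu$. From $(Z-\alpha I)(\rho\alpha I-Z)\succeq0$ we obtain Kantorovich's inequality in the form

$$|Zu|^2-\mu^2\le(\rho\alpha-\mu)(\mu-\alpha)\le\frac{(\rho-1)^2}{4\rho}\mu^2.$$

Set $P_{il}=(u_i^\top Ru_l)(v_i^\top Cv_l)$. Cauchy–Schwarz, Bessel's inequality and the last display, applied to $R$ and $C$, give

$$\sum_{l\ne i}|P_{il}|\le\gamma P_{ii}.$$

We also have $\sigma_ig_l+\sigma_lg_i\le\bar b(\sigma_ig_i+\sigma_lg_l)$. For nondecreasing $g$ this is the rearrangement inequality. Otherwise, apply that inequality to $\min\{1,\Lambda s\}$ and use Assumption 2.1 twice. Therefore

$$
\mathcal A_\varepsilon(M)=\langle RNC,O\rangle=\sum_{i,l}\sigma_ig_lP_{il}
\ge(1-\bar b\gamma)\sum_i\sigma_ig_iP_{ii}\ge(1-\bar b\gamma)\Phi.\tag{6}
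$$

The last step uses $R\succeq I$ and $\Phi=\sum_i\sigma_ig_iv_i^\top Cv_i$. Inequality (4) finishes the proof. ∎

### C.2 Theorem 3.3

By (2), we may take $G_\infty=1$. Then $\varepsilon\ge n$, so (4) and (5) give

$$\|M\|_F\le b\sqrt{6\min\{n,\rho_c\}}\,\Phi.$$

Since $2\sqrt6<5$, it suffices to prove $\mathcal A_\varepsilon(M)\ge\Phi/2$.

**Case $\omega=(m/n)^{1/5}$.** Put $z=\varepsilon/n\ge7b^2(m/n)^{1/5}$. Using $\rho_r-1\le1/(2z)$,

$$\gamma\le\frac{\sqrt{\rho_c}}{8z}=\frac18\Bigl(z^{-4}+\frac mn z^{-5}\Bigr)^{1/4}\le\frac{2^{1/4}}{56b^2}.$$

Now (6) gives the claim.

**Case $\omega=\nu^{3/10}$.** Let $E=R-I$, $s_i=\sum_jM_{ij}^2$ and $\delta=n/(2\varepsilon)$. Then $0\le E_{ii}\le s_i/(2\varepsilon)\le\delta$, and

$$\mathcal A_\varepsilon(M)-\Phi=\sum_jc_j\langle EN_j,O_j\rangle.$$

We split this sum at the level

$$c_\ast=2b\nu^{1/5}\Phi/F,\qquad J=\{j:c_j>c_\ast\}.$$

By (3), $c_\ast\ge2\sqrt\varepsilon$.

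*(i) Large columns.* For $j\in J$, (5) gives $c_j\le4c_j|N_j|^2$. Hence $|J|c_\ast\le4bF\Phi$ by (3), and

$$
\Bigl(\sum_{j\in J}|O_j|\Bigr)^2\le\frac{|J|\Gamma}{c_\ast}\le\frac{12b^4\nu\Phi^2}{c_\ast^2}
=3b^2\nu^{3/5}F^2\le3b^2\nu^{3/5}n.
$$

The vector $c_jN_j=R^{-1}M_j$ has entries of size at most one. Also $s=\sum_lM_l\odot M_l$, and $|M_l\odot M_l|\le|M_l|$. Therefore, by (5),

$$c_j|EN_j|\le\frac{|s|}{2\varepsilon}\le\frac{\sum_l|M_l|}{2\varepsilon}\le\frac{b\sqrt{6n}\,\Phi}{2\varepsilon}.$$

Combining the two displays,

$$\Bigl|\sum_{j\in J}c_j\langle EN_j,O_j\rangle\Bigr|\le3\sqrt2\,b^2\delta\nu^{3/10}\Phi.\tag{7}$$

*(ii) Small columns.* Let $B=\sum_{j\notin J}c_jO_jO_j^\top$. Then $0\preceq B\preceq c_\ast OO^\top$ and $\operatorname{tr}B\le\Gamma$, so

$$\|B\|_F^2\le b^2c_\ast\Gamma\le6b^6\nu^{6/5}\Phi^2/F^2.$$

Each $N_j$ lies in the range of $Q$. Thus $\langle EN_j,O_j\rangle=\langle Q^{1/2}N_j,(Q^\dagger)^{1/2}EO_j\rangle$, and Cauchy–Schwarz gives

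$$\Bigl|\sum_{j\notin J}c_j\langle EN_j,O_j\rangle\Bigr|^2\le\Phi\operatorname{tr}(EQ^\dagger EB).$$

Using (3) and $\|EWE\|_F\le\delta^2F$,

$$
\operatorname{tr}(EQ^\dagger EB)\le b\delta^2\bigl(F\|B\|_F+\tau\Gamma\bigr)
\le\delta^2\bigl(\sqrt6\,b^4\nu^{3/5}+b^2\bigr)\Phi\le4b^4\delta^2\nu^{3/5}\Phi.
$$

The small columns therefore contribute at most $2b^2\delta\nu^{3/10}\Phi$ in absolute value. Together with (7) and $\varepsilon\ge7b^2n\nu^{3/10}$, this yields

$$|\mathcal A_\varepsilon(M)-\Phi|\le7b^2\delta\nu^{3/10}\Phi\le\Phi/2.\qquad∎$$

## D Proofs of Theorems 3.4 and 3.1

**Lemma D.1.** Let Assumption 2.1 hold and let $q=\lceil256b^4\rceil$. Let $d$ be a power of two with $d^3\ge32q$ and $d^{10}\le\Lambda$. There is a matrix with at most $2d^{25}$ rows and $17qd^{10}$ columns such that $\|M\|_\infty\le1$ and $\mathcal A_{d^{13}}(M)<0$.

*Proof.* Put

$$\varepsilon=d^{13},\qquad k=d^8,\qquad p=d^{21},\qquad\theta=q/d^3\le1/32.$$

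From a Sylvester–Hadamard matrix, choose $w_1,\dots,w_k\in\{\pm1\}^p$ orthogonal to each other and to $\mathbf 1$.

*(i) The matrix.* Divide the rows into classes $I_0,I_+,I_-$ of sizes $d^{25},p,p$. The columns are as follows.

| Type | On $I_0$ | On $I_+$ | On $I_-$ | Copies |
|---|---|---|---|---|
| $H_j^\pm$, $j\le k$ | $\mathbf 1$ | $\pm(1-\theta)w_j$ | $\pm w_j$ | one of each sign |
| $L_j$, $j\le k$ | $0$ | $d^{-4}w_j$ | $d^{-4}w_j$ | $d^2$ |
| $B$ | $d^{-6}\mathbf 1$ | $0$ | $0$ | $d^{10}$ |
| $Z$ | $0$ | $\mathbf 1$ | $0$ | $16qd^{10}$ |

The size and entry bounds follow from the table.

The damped norm of a row or column is the square root of its entry in $D_r$ or $D_c$. For columns of types $H$, $L$ and $B$, these satisfy

$$d^{25}\le c_H^2\le2d^{25},\qquad c_L^2=3d^{13},\qquad c_B^2=2d^{13}.$$

Damped row norms are constant on each class. On $I_-$ and $I_+$ they are given by

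$$r_-^2=d^{13}+2k+d^2,\qquad r_+^2=d^{13}+2k(1-\theta)^2+d^2+16qd^{10}.$$

Thus $r_+^2\le2d^{13}$ and $r_+^2-r_-^2\ge8qd^{10}$. With $\varrho=r_-/r_+$ and $\zeta=c_L/c_H$,

$$1-\varrho\ge\tfrac12(1-\varrho^2)\ge2\theta,\qquad\zeta\le\sqrt3\,d^{-6}\le\theta/2.\tag{8}$$

*(ii) Reduction to blocks.* On the left, take the indicators of $I_0$ and $I_+$, and each $w_j$ placed on $I_+$ or on $I_-$. On the right, take the indicator of all $H$ columns, the differences $e_{H_j^+}-e_{H_j^-}$, and the indicators of the types $L_j$, $B$ and $Z$. After normalization, these are orthonormal systems of eigenvectors of $D_r$ and $D_c$, respectively.

In these systems, $M$ is the direct sum of a zero matrix and the following blocks:

- one $1\times1$ block $4\sqrt q\,d^{31/2}$, from the $Z$ columns;
- one $1\times2$ block $(\alpha_1,\alpha_2)=(\sqrt2d^{33/2},d^{23/2})$, from the $H$ and $B$ columns on $I_0$;
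- $k$ copies of

$$\bar M=\begin{pmatrix}(1-\theta)x&y\\x&y\end{pmatrix},\qquad x=\sqrt{2p},\quad y=d^{-3}\sqrt p.$$

The matrix $S_\varepsilon(M)$ has the same block structure. So does its orthogonalization, in which every block is normalized by the common factor $\|S_\varepsilon(M)\|_F$. The alignment is the sum of the block contributions. We will use $ky=d^{31/2}$ and $\theta x=\sqrt2qy$.

*(iii) The first two blocks.* Since $g\le b$, the first block contributes at most $4b\sqrt q\,d^{31/2}$. The second is equilibrated to a positive multiple of $(\alpha_1c_B/c_H,\alpha_2)$. It contributes at most

$$b\Bigl(\frac{\alpha_1^2c_B}{\alpha_2c_H}+\alpha_2\Bigr)\le b\bigl(2\sqrt2\,d^{31/2}+d^{23/2}\bigr)\le3b\,d^{31/2}.$$

*(iv) The $2\times2$ blocks.* Each is equilibrated to $\bar N/(r_-c_L)$, where

$$
\bar N=\begin{pmatrix}\varrho(1-\theta)\zeta x&\varrho y\\\zeta x&y\end{pmatrix},\qquad
\det\bar N=-\varrho\theta\zeta xy<0.
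$$

Take an SVD $\bar N=\sigma_1u_1v_1^\top+\sigma_2u_2v_2^\top$ with $\sigma_1\ge\sigma_2$, and put $\mu_i=u_i^\top\bar Mv_i$. Since $\zeta x\le y$, we have $\sigma_1\le\|\bar N\|_F\le2y$.

The first coordinate of $v_1$ is $u_1^\top\bar Ne_1/\sigma_1$. Its absolute value is at most $|\bar Ne_1|/|\bar Ne_2|\le\zeta x/y$. Hence

$$|\mu_1|\le\sqrt2\,(\zeta x^2/y+y)\le\sqrt2(2\sqrt3+1)y\le7y.$$

The cofactor matrix is $\operatorname{cof}\bar N=\det(\bar N)\bar N^{-\top}=-(\sigma_2u_1v_1^\top+\sigma_1u_2v_2^\top)$. Computing its inner product with $\bar M$ entrywise and using (8),

$$-(\sigma_2\mu_1+\sigma_1\mu_2)=xy\bigl(1-\theta-\varrho-\zeta+\varrho(1-\theta)\zeta\bigr)\ge\theta xy/2.$$

It follows that

$$\mu_2\le-\theta x/4+7y\le-(0.35q-7)y<0.$$

We next check that this direction receives weight at least $1/b$. Every column of $S_\varepsilon(M)$ has squared norm at most $1/\varepsilon$, so $\|S_\varepsilon(M)\|_F^2\le17qd^{-3}$. The smaller singular value of the equilibrated block is

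$$\frac{|\det\bar N|}{\sigma_1r_-c_L}\ge\frac{\theta x}{2r_+c_H}\ge\frac{q\,d^{-23/2}}{2\sqrt2}.$$

Its ratio to $\|S_\varepsilon(M)\|_F$ is at least $\sqrt{q/136}\,d^{-10}\ge1/\Lambda$. By Assumption 2.1, $g\ge1/b$ at this ratio. Each $2\times2$ block therefore contributes at most

$$7by-(0.35q-7)y/b\le(14b-0.35q/b)\,y.$$

*(v) Summation.* Since $\sqrt q\ge16b^2$,

$$
\frac{\mathcal A_\varepsilon(M)}{d^{31/2}}\le17b+4b\sqrt q-\frac{0.35q}b\le17b-1.6\,b\sqrt q<0.\qquad∎
$$

**Proof of Theorem 3.4.** Let $d$ be the largest power of two with $d^3\le\omega/q$. Then $d^3>\omega/(8q)\ge32q$. The definition of $\omega$ gives

$$d^{10}\le\min\{n,\Lambda\}/q^{10/3},\qquad d^{15}\le m/n.$$

In particular, Lemma D.1 applies and $17qd^{10}\le n$. Put $\ell=\lfloor n/(17qd^{10})\rfloor\ge n/(34qd^{10})$. Then $2\ell d^{25}\le nd^{15}\le m$, so Lemma B.2 gives

$$\varepsilon_\star\ge\ell d^{13}\ge\frac{nd^3}{34q}\ge\frac{n\omega}{272q^2}.\qquad∎$$

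**Proof of Theorem 3.1.** By Lemma B.1 we may take $b=2$, so $q=4096$. Theorem 3.3 gives the upper bound. If $\omega\ge256q^2$, Theorem 3.4 gives the lower bound. Otherwise, Proposition 4.1 and $\lfloor n/3\rfloor\ge n/5$ give $\varepsilon_\star\ge10^{-4}n\omega/(1280q^2)$. ∎

## E Proofs of Theorem 3.5 and Corollary 3.6

**Proof of Theorem 3.5.** There are $\varepsilon'>\varepsilon/G_\infty^2$ and $M'$ with $\|M'\|_\infty\le1$ and $\mathcal A_{\varepsilon'}(M')<0$. By (2), the matrix $M_\star=\sqrt{\varepsilon/\varepsilon'}\,M'$ satisfies $\|M_\star\|_\infty\le G_\infty$ and $\mathcal A_\varepsilon(M_\star)<0$. Put $\kappa=\|M_\star\|_F^2/L$ and

$$
f(X)=\psi\bigl(\langle M_\star,X\rangle+\kappa\bigr),\qquad
\psi(z)=\begin{cases}z^2/(2\kappa),&|z|\le\kappa,\\|z|-\kappa/2,&|z|>\kappa.\end{cases}
$$

This function is convex and $L$-smooth, has minimum zero, and satisfies the gradient bound. On the half-space $\langle M_\star,X\rangle\ge0$ it is affine with gradient $M_\star$.

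Let $z_t=\langle M_\star,X_t\rangle$. As long as $z_1,\dots,z_t\ge0$, we have $\widetilde M_t=\theta_tM_\star$ for a scalar $\theta_t\in(0,1]$, and

$$z_{t+1}=(1-\lambda_t\eta_t)z_t-a\eta_t\,\mathcal A_\varepsilon(\theta_tM_\star)/\theta_t.\tag{9}$$

In case *(i)*, $\theta_t=1$ for all $t$. Both claims follow from (9) by induction.

In case *(ii)*, $\theta_t$ equals $1-\beta^t$ or $1-\beta^{t+1}$. The map $\theta\mapsto\mathcal A_\varepsilon(\theta M_\star)$ is continuous for $\theta>0$, because $g$ is continuous and $S_\varepsilon(\theta M_\star)$ has constant rank. Thus $\mathcal A_\varepsilon(\theta_tM_\star)<0$ for all $t\ge t_0$, with $t_0$ independent of $X_1$. Since $1-\lambda_t\eta_t>0$, a sufficiently large $z_1$ makes $z_1,\dots,z_{t_0}$ nonnegative. Then (9) keeps all later $z_t$ nonnegative. ∎

**Proof of Corollary 3.6.** Write $O_t=\operatorname{Orth}_g(S_\varepsilon(\widetilde M_t))$. The matrix $\widetilde M_t$ is a convex combination of stochastic gradients, so

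$$\langle\widetilde M_t,O_t\rangle\ge\chi\|\widetilde M_t\|_F,\qquad\|O_t\|_F\le b\sqrt n.$$

We have $\chi\le b\sqrt n$, and hence $\lambda_t\eta_t\le1$. It follows that $\|X_t\|_F\le\|X_1\|_F+4ab\sqrt n\,t^{1/4}$. Thus $\lambda_t\|X_t\|_F\le\vartheta$ and $\|X_{t+1}-X_t\|_F\le D\eta_t$.

Put $h_t=t^{-1/2}$ and $Y_t=M_t-\nabla f(X_t)$. Then

$$Y_{t+1}=\beta_{t+1}\bigl(Y_t+\nabla f(X_t)-\nabla f(X_{t+1})\bigr)+h_{t+1}\bigl(G_{t+1}-\nabla f(X_{t+1})\bigr).$$

The last term has conditional mean zero. By Young's inequality and $\eta_t^2\le3h_{t+1}^3$,

$$
\mathbb E\|Y_{t+1}\|_F^2\le\beta_{t+1}\mathbb E\|Y_t\|_F^2+\frac{L^2D^2\eta_t^2}{h_{t+1}}+h_{t+1}^2\sigma^2
\le(1-h_{t+1})\mathbb E\|Y_t\|_F^2+Vh_{t+1}^2.
$$

We have $\mathbb E\|Y_1\|_F^2\le\sigma^2$ and $2(h_t-h_{t+1})\le h_th_{t+1}$. Induction gives $\mathbb E\|Y_t\|_F^2\le2Vh_t$. For either form of momentum,

$$\mathbb E\|\widetilde M_t-\nabla f(X_t)\|_F\le\sqrt{2Vh_t}+\sigma h_{t+1}\le3\sqrt V\,t^{-1/4}.$$

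Smoothness and the alignment bound give

$$
f(X_{t+1})\le f(X_t)-(a\chi-\vartheta)\eta_t\|\nabla f(X_t)\|_F
+2D\eta_t\|\widetilde M_t-\nabla f(X_t)\|_F+\tfrac12LD^2\eta_t^2.
$$

Take expectations and sum over $t\le T$. The result follows from $\sum_{t\le T}t^{-1}\le1+\ln T$, $\sum_t\eta_t^2\le3$ and $\eta_t\ge T^{-3/4}$. ∎

## F Proof of Proposition 4.1

The matrix $M$ is symmetric, with squared row norms $1.002$ and, twice, $0.001+2w^2$. The definition of $\varepsilon_0$ says that

$$\varepsilon_0+1.002=900(\varepsilon_0+0.001+2w^2).$$

Hence $S_{\varepsilon_0}(M)$ is a positive multiple of $\operatorname{diag}(1,30,30)\,M\operatorname{diag}(1,30,30)$. Both $M$ and this matrix vanish on $e_2-e_3$. In the basis $e_1,(e_2+e_3)/\sqrt2$ they become

$$
\bar M=\begin{pmatrix}1&\sqrt{1.8}/30\\\sqrt{1.8}/30&1.3/900\end{pmatrix},\qquad
\bar N=\begin{pmatrix}1&\sqrt{1.8}\\\sqrt{1.8}&1.3\end{pmatrix}.
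$$

The eigenvalues of $\bar N$ are $2.5$ and $-0.2$. With $s_1=2.5/\sqrt{6.29}$ and $s_2=0.2/\sqrt{6.29}$,

$$2.7\operatorname{Orth}_g(\bar N)=g(s_1)(\bar N+0.2I)-g(s_2)(2.5I-\bar N).$$

Since $\langle\bar M,\bar N\rangle=1.12+1.69/900$ and $\operatorname{tr}\bar M=1+1.3/900$,

$$2.7\,\mathcal A_{\varepsilon_0}(M)\le1.323\,g(s_1)-1.381\,g(s_2).$$

This is negative whenever $g(s_2)\ge0.96\,g(s_1)$.

For the Taylor polynomial, $s_2>0.079$. By monotonicity, its first five iterates exceed

$$0.147,\quad0.271,\quad0.483,\quad0.774,\quad0.975.$$

As $s\le\phi(s)\le1$ on $[0,1]$, we get $g_K(s_2)>0.975$ and $g_K(s_1)\le1$ for all $5\le K\le\infty$.

For the tuned polynomial, direct evaluation gives the following iterates, rounded to three decimals.

| Start | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $s_1$ | 0.703 | 1.111 | 0.717 | 1.094 | 0.700 |
| $s_2$ | 0.272 | 0.844 | 0.906 | 0.810 | 0.960 |

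So $g_{\rm Muon}(s_2)>g_{\rm Muon}(s_1)$. In all cases the alignment is negative, and Lemma B.2 with $\ell=\lfloor n/3\rfloor$ gives the bound on $\varepsilon_\star$. ∎

## G Limitations

These are worst-case results. We ran no training experiments and do not claim that ascent instances occur in language-model training. The results do not affect the default R variant of [1].

The threshold is determined only up to constants. Those in Theorem 3.4 are very large, so the growth of $\omega$ is an asymptotic statement. At practical sizes, the informative bounds are Propositions 3.2 and 4.1. For square matrices with $n\ge3$ and $K\ge5$, they give $10^{-4}\lfloor n/3\rfloor<\varepsilon_\star\le n/32$.

For Taylor depths $K\le4$ we prove only the upper bounds. All finite-step results assume that the Newton–Schulz input is divided by its Frobenius norm, as in [1, Theorem 3.1].
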